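\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\m}{\mathfrak m}
\newcommand{\n}{\mathfrak n}
\newcommand{\s}{\mathfrak s}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm d}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dom}{dom}

\title{The Shortest Formula Recovers the PDE:\\ Symbolic Model Learning without Parameter Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among all formulas that fit the data, symbolic regression prefers one with the fewest operations. Existing guarantees for the recovery of partial differential equations (PDEs) do not cover this principle, because they fix an architecture and control the size of its parameters. Formulas of a given length offer no such control, and the data show the law only on a thin surface that is itself known inexactly.

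We prove that the principle is correct for formulas built from arithmetic, exponential, sine and cosine. We minimize over the state and over all symbolic networks, of any depth and width and with arbitrary real parameters, and the only penalty on a network is its number of nonlinear operations. If one observed solution identifies a symbolic law, the approximate minimizers converge to that law locally in measure on the whole input space as the measurements become complete. The error is linear in the residual and the state error, although the parameters may diverge. If an analytic state of this kind obeys no symbolic law, the optimal values tend to infinity. The results rest on a pruning theorem: a convergent sequence of networks either extrapolates correctly or contains a neuron that can be removed. In particular, the least number of neurons needed to write a law is lower semicontinuous.
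\end{abstract}

\section{Introduction}

Many evolution equations of the natural sciences are short formulas, and methods for inferring such equations from measurements are built on this experience. Symbolic regression searches through expressions with free real constants and prefers the shortest one that fits \cite{SL,Cranmer}. Sparse regression \cite{Rudy} and symbolic neural networks \cite{EQL,ParFam} pursue the same aim by continuous optimization. The reason for wanting a short formula is the expectation that it stays valid far from the observed states.

Morina, Scholl and Holler \cite{MSH} developed a reconstruction theory for symbolic networks in function space. They fix an architecture that contains the true law and penalize a coercive function of the parameters, such as the $\ell^1$-norm. Convergence in the limit of complete measurements then follows from compactness in parameter space. They name laws outside the architecture, convergence rates and rational layers with poles as open directions.

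The parameter norm is a substitute for the length of the formula, and the compactness argument does not apply to the length itself. Large parameters allow cancellation, as in $z^3=\lim_{h\to0}6(hz-\sin hz)/h^3$. They allow terms that are negligible on the data and dominant elsewhere. They also allow oscillations so fast that one sine fits arbitrarily many samples. The last effect is particularly serious for PDEs, where the state is optimized together with the law and can adapt to the oscillations.

\subsection{Scope and contributions}

We consider the joint recovery of a state $u^\dagger$ and a law $f^\dagger$ with
\[
\partial_tu^\dagger=f^\dagger(t,\mathcal J_\kappa u^\dagger)\qquad\text{in }(0,T)\times\Omega,
\]
where $\mathcal J_\kappa u$ lists the spatial derivatives of $u$ up to order $\kappa$. We use the all-at-once formulation of \cite{MSH}, but minimize over all symbolic networks and replace the parameter penalty by a count of nonlinear operations. We assume an identifiability condition which, for analytic states, is also necessary for uniqueness. Our results are as follows.
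\begin{enumerate}[label=\arabic*),leftmargin=0.6cm]
\item The learned laws converge to $f^\dagger$ locally in measure on the whole input space, and the hidden neurons yield an exact formula for $f^\dagger$ in the limit (Theorem \ref{th:main}).
\item Shortest networks satisfy a linear stability estimate whose constant does not depend on their parameters (Theorem \ref{th:stab}).
\item For analytic states, the optimal values stay bounded if and only if a symbolic law exists (Theorem \ref{th:main}).
\end{enumerate}
The equation may have any order, type and space dimension, and the law may have poles.

\subsection{Novelty}

The main new tool is the pruning theorem (Theorem \ref{th:prune}), which obtains compactness from minimality. Suppose that networks of bounded size fit the data better and better. If the argument of some neuron has unbounded oscillation, we construct networks with fewer neurons and the same limit. This cannot happen for shortest networks. When all these oscillations are bounded, convergence spreads from the data to almost every input by analytic continuation.

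The construction has to handle nested exponentials and oscillations on several scales. It has to do so along a surface that usually has high codimension and is approximated only in $W^{1,1}$, with no relation between the error in the surface and the size of the parameters.

\subsection{Organization}

Section \ref{sec:rel} discusses earlier work. Section \ref{sec:net} defines the networks and states the pruning theorem. Section \ref{sec:learn} contains the reconstruction results, and Section \ref{sec:ex} examines their hypotheses through examples. The proofs are given in Appendices \ref{app:tame}--\ref{app:id}.

\section{Related work}\label{sec:rel}

\paragraph{Model learning in function space.} All-at-once learning of PDE nonlinearities is analyzed in \cite{AHN,HM}, and for symbolic networks in \cite{MSH}, which is the closest work to ours. Our measurement model and the argument for convergence of the states are taken from \cite{MSH}. Classical consistency results for minimum description length, such as \cite{BC}, work with countable model classes and thus charge for the digits of the constants. Here the constants are free.

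\paragraph{Identifiability and stability.} Conditions under which one solution determines its equation are studied in \cite{SBBK,HZZ,Shum,BHOT}. C\^arstea \cite{Carstea} derives H\"older stability from uniqueness for finite-dimensional analytic inverse problems by means of the \L ojasiewicz inequality. That inequality concerns compact parameter sets, whereas shortest networks can leave every compact set.

\paragraph{Limits of formulas.} Networks of fixed size generally do not form a closed set \cite{PRV}. If both sine and arcsine are allowed, they are even dense in the continuous functions \cite{LR,Y21}. Yarotsky \cite{Y23} determined the limits of sine networks with one hidden layer and of some families with two. For one layer, his description shows that the number of frequencies cannot increase in the limit, and one of his proofs removes clusters of unbounded frequencies. This is the closest precedent for the pruning theorem. Counting only nonlinear operations, and passing to the corresponding border complexity, is standard in algebraic complexity theory \cite{BCS}.

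\paragraph{Asymptotic methods.} Our expansions in exponential monomials follow ideas from the asymptotics of exp-log functions \cite{RSSH} and from preparation theorems \cite{LionRolin}. Dividing a family of analytic functions by its ideal of coefficients is the Bautin ideal method, as used in \cite{FY}. The differential forms in Appendix \ref{app:id} are those of Ax \cite{Ax}.

\section{Symbolic networks}\label{sec:net}

\subsection{Network design}

\begin{definition}[Symbolic network]
A symbolic network $N$ with input $z\in\R^n$ is a finite list of units. The arguments $a,b$ of a unit are real affine combinations of $z$ and of the outputs of all earlier units. An \emph{arithmetic unit} returns $ab$ or $a/b$. A \emph{neuron} returns $e^a$ or the pair $(\cos a,\sin a)$. The output $f_N$ is one more affine combination. The domain $\dom N$ is the set where no denominator vanishes, and it is required to be nonempty. We call $f_N$ a \emph{symbolic function}.
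\end{definition}

The parameters of $N$ are the coefficients of the affine combinations, and they are unrestricted. The definition covers the networks of \cite{MSH,ParFam,EQL} with base functions such as $\exp$, $\sin$, $\cos$, $\tanh$ or the Gaussian. We fix a weight $\omega>0$ and set
\[
\cost(N)=\#\{\text{arithmetic units}\}+\omega\,\#\{\text{neurons}\}.
\]

\begin{remark}[Continuation]\label{rem:cont}
Let $\Phi$ be a holomorphic map from a connected open set $W\subset\C^k$ to $\C^n$, and suppose that $f_N\circ\Phi$ is defined at some point. Its domain arises from $W$ by successively removing zero sets of nonzero holomorphic functions. It is therefore open and connected, and it contains almost every real point of $W$. In particular, two symbolic functions that agree on a set of positive measure agree almost everywhere, and we identify them.
\end{remark}

Throughout, a \emph{box} is a compact product of nondegenerate intervals.

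\begin{definition}[Minimal networks]
For a symbolic function $f$, let $\tau(f)$ be the least number of neurons in a network computing $f$. Let $c_*(f)$ be the least $c$ such that networks of cost at most $c$ converge to $f$ in measure on some box. A family of networks is \emph{minimal for $f$} if its cost is bounded and each member has cost at most $c_*(f)$ or has at most $\tau(f)$ neurons.
\end{definition}

\subsection{Tame sequences}

A sequence of networks $N_m$ with the same list of unit types is \emph{tame} if there is a box, contained in all their domains, on which the oscillation of the argument of every neuron is bounded uniformly in $m$. The parameters of a tame sequence may diverge.

We call $G\subset\C^n$ \emph{large} if it arises from $\C^n$ in finitely many steps, each removing the zero set of a nonzero symbolic function that is holomorphic on the current set. A large set is open and connected and contains almost every point of $\R^n$.

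\begin{proposition}\label{prop:tame}
Let $(N_m)$ be tame, with $\tau$ neurons. There are a subsequence, a large set $G$ and symbolic functions $b_1,\dots,b_\tau$ with the following properties. Call $e^{b_k}$ or $(\cos b_k,\sin b_k)$, according to the type of the $k$-th neuron, the $k$-th \emph{limit neuron}.
\begin{enumerate}[label=(\roman*)]
\item After subtracting a number depending on $m$, the argument of the $k$-th neuron converges to $b_k$ locally uniformly on $G$. The function $b_k$ is rational in $z$ and the earlier limit neurons.
\item We have $f_{N_m}=c_m(r+o(1))$ locally uniformly on $G$, where $c_m\in\R$ and $r$ is a rational function of $z$ and the limit neurons with no zero in $G$.
\end{enumerate}
Consequently, if $f_{N_m}\to f$ in measure on a box, then $f$ extends to a symbolic function with $\tau(f)\le\tau$, and the subsequence converges to it locally uniformly on $G$.
\end{proposition}
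\begin{proof} See Appendix \ref{app:tame}. \end{proof}

\subsection{Pruning}

Let $Q\subset\R^D$ be open and bounded. The inputs seen in an experiment are described by a map $Z:Q\to\R^n$, where typically $D<n$.

\begin{definition}[Identifying map]
A map $Z\in W^{1,1}(Q;\R^n)$ is \emph{identifying} if, for every network $N$ with $f_N$ nonconstant,
\[
\nabla f_N(Z(X))\,DZ(X)\ne0\qquad\text{for a.e. }X\in Z^{-1}(\dom N).
\]
\end{definition}

The identity map is identifying. Weak gradients vanish almost everywhere on level sets. Induction over the units therefore shows, for identifying $Z$, that
\begin{equation}\label{eq:nonzero}
f(Z)\text{ is defined and nonzero a.e. in }Q\text{ for every symbolic }f\neq0.
\end{equation}
In particular, every large set contains $Z(X)$ for almost every $X$.

\begin{theorem}[Pruning]\label{th:prune}
Let $Z$ be identifying and let $Z_m\to Z$ in $W^{1,1}(Q;\R^n)$. Let $N_m$ be networks of bounded cost such that $f_{N_m}(Z_m)$ converges in measure to some $g:Q\to\R$. Then there is a symbolic function $f$ with $g=f(Z)$ on a set of positive measure such that, along a subsequence, one of the following holds.
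\begin{enumerate}[label=(\alph*)]
\item The sequence $(N_m)$ is tame, and $f_{N_m}\to f$ locally uniformly on a large set.
\item There is a tame sequence $(N_m^\flat)$, with as many arithmetic units as $N_m$ and strictly fewer neurons, such that $f_{N_m^\flat}\to f$ locally uniformly on a large set.
\end{enumerate}
In both cases, the networks $N_m$ of the subsequence have at least $\tau(f)$ neurons.
\end{theorem}
\begin{proof} See Appendix \ref{app:prune}. \end{proof}

For $Z_m=Z=\mathrm{id}$, the last assertion is the lower semicontinuity of $\tau$ along sequences of bounded cost. As a by-product, such networks are not dense in the continuous functions, in agreement with the conjecture on sine networks in \cite{Y23}. The reconstruction results use the alternative between (a) and (b).

\section{Symbolic model learning}\label{sec:learn}

\subsection{Framework}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and $Q=(0,T)\times\Omega$. For a state $u$ we write $Z_u=(t,\mathcal J_\kappa u):Q\to\R^n$. For autonomous laws, the component $t$ may be omitted throughout. Let $\mathcal X$ be the space of states with finite norm $\|u\|_{\mathcal X}=\|\mathcal J_\kappa u\|_{W^{1,1}(Q)}$. Since networks may have poles, we use the truncated residual
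\[
\res(u,N)=\int_Q\min\{1,|\partial_tu-f_N(Z_u)|\}\dx(t,x),
\]
where the integrand is $1$ at points with $Z_u\notin\dom N$. For $1\le p,q<\infty$, the learning problem is
\begin{equation}\label{eq:P}
\inf_{u\in\mathcal V,\;N}\ \lambda^m\res(u,N)+\mu^m\|K^mu-y^m\|_{\mathcal Y}^q+\|u\|_{\mathcal V}^p+\cost(N).\tag{$\mathcal P^m$}
\end{equation}
Here $N$ ranges over all symbolic networks. The infimum need not be attained, so we let $(u^m,N^m)$ be any pair whose value is within $1/m$ of it.

\subsubsection{Structural requirements}

\begin{assumption}\label{ass}\leavevmode

\underline{State space.} The reflexive Banach space $\mathcal V$ embeds compactly into $\mathcal X$, and $u^\dagger\in\mathcal V$.

\underline{Measurements.} The operators $K^\dagger,K^m$ map $\mathcal V$ to a Banach space $\mathcal Y$. The operator $K^\dagger$ is injective and weak-strong continuous, and $K^mv^m-K^\dagger v^m\to0$ for every weakly convergent sequence $(v^m)$. Moreover,
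\[
\lambda^m\to\infty,\qquad\mu^m\to\infty,\qquad\mu^m\|K^mu^\dagger-y^m\|_{\mathcal Y}^q\to0.
\]

\underline{Identifiability.} The map $Z_{u^\dagger}$ is identifying.
\end{assumption}

We say that $u^\dagger$ \emph{has the symbolic law} $f^\dagger$ if $f^\dagger$ is symbolic and $\partial_tu^\dagger=f^\dagger(Z_{u^\dagger})$ almost everywhere. By \eqref{eq:nonzero}, there is at most one such law.

\subsubsection{Discussion of assumptions}

One may take $\mathcal V=H^{\kappa+2}(Q)$. Compared with \cite{MSH}, we require compactness of one more derivative, in $L^1$, and we do not require a bound on $\mathcal J_\kappa u$ in $L^\infty$. The measurement assumptions are those of \cite{MSH}, where they are verified for low-frequency sampling.

For analytic states, our identifiability assumption is exactly uniqueness among symbolic laws, and it can be checked on the initial datum.

\begin{proposition}\label{prop:id}
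Let $u$ be real analytic on $Q$ and belong to $\mathcal X$.
\begin{enumerate}[label=(\roman*)]
\item The map $Z_u$ is identifying if and only if $f=0$ is the only symbolic function with $f(Z_u)=0$ almost everywhere.
\item Suppose that $u(t,\cdot)\to u_0$ in $C^\infty_{\rm loc}(\Omega)$ as $t\to0$, and that the derivatives $\partial^\beta u_0$, $\beta\in\mathbb N_0^d$, are algebraically independent over $\R$. Then $Z_u$ is identifying.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{app:id}. \end{proof}

Linear independence of finitely many monomials in the derivatives is an open and dense condition on $u_0\in C^\infty(\Omega)$. Hence the condition on $u_0$ in (ii) is generic. The proposition applies, for example, to smooth periodic solutions of semilinear parabolic equations with analytic nonlinearity, which are analytic for positive times.

\subsection{Main results}

The first result is a stability estimate that holds uniformly over unbounded parameters.

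\begin{theorem}[Stability]\label{th:stab}
Let $u^\dagger\in\mathcal X$ have the symbolic law $f^\dagger$, let $Z_{u^\dagger}$ be identifying, and let the family $\mathcal N$ be minimal for $f^\dagger$. For every bounded open $U\subset\R^n$ and every $\eta>0$ there are $C,\delta_0>0$ with the following property. If $u\in\mathcal X$ and $N\in\mathcal N$ satisfy
\[
\delta:=\|u-u^\dagger\|_{\mathcal X}+\res(u,N)\le\delta_0,
\]
then $|f_N-f^\dagger|\le C\delta$ on $U$ outside a set of measure at most $\eta$.
\end{theorem}
\begin{proof} See Appendix \ref{app:id}. \end{proof}

The set $U$ may be arbitrarily far from the observed inputs. The learning problem selects a minimal family by itself, which gives our main result.

\begin{theorem}[The shortest formula recovers the law]\label{th:main}
Let Assumption \ref{ass} hold. If $u^\dagger$ has a symbolic law $f^\dagger$, then the following statements hold.
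\begin{enumerate}[label=(\roman*)]
\item The optimal values of \eqref{eq:P} are bounded, $u^m\rightharpoonup u^\dagger$ in $\mathcal V$, and
\[
f_{N^m}\to f^\dagger\qquad\text{locally in measure on }\R^n.
\]
For large $m$ we have $\cost(N^m)=c_*(f^\dagger)$, and the estimate of Theorem \ref{th:stab} applies to $(u^m,N^m)$.
\item Every subsequence of $(N^m)$ has a tame subsequence that converges to $f^\dagger$ locally uniformly on a large set, and $f^\dagger$ is a rational function of $z$ and its limit neurons.
\item Suppose that $\omega$ exceeds the number of arithmetic units in some network that computes $f^\dagger$ with $\tau(f^\dagger)$ neurons. Then $N^m$ has exactly $\tau(f^\dagger)$ neurons for large $m$.
\end{enumerate}
If instead $u^\dagger$ is real analytic and has no symbolic law, then the optimal values of \eqref{eq:P} tend to infinity.
\end{theorem}
\begin{proof} See Appendix \ref{app:id}. \end{proof}

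\subsection{Extension of results}

\paragraph{Untruncated residuals.} Let $\omega$ be as in Theorem \ref{th:main}(iii), and replace $\res$ in \eqref{eq:P} by $\|\partial_tu-f_N(Z_u)\|^q_{L^q(Q)}$. Use the exact network from (iii) as the competitor in the proof. Then $N^m$ has bounded cost and eventually at most $\tau(f^\dagger)$ neurons, so the family is again minimal. All assertions of Theorem \ref{th:main} other than $\cost(N^m)=c_*(f^\dagger)$ follow as before.

\paragraph{Rates.} Let $\mathcal V=H^s(Q)$ with $s\ge\kappa+2$, let $K^\dagger$ be the embedding into $L^2(Q)$, and let the $K^m$ be bounded and linear. Boundedness of the optimal values and Sobolev interpolation show that Theorem \ref{th:stab} applies to $(u^m,N^m)$ with
\[
\delta\le C\Big(\frac1{\lambda^m}+\big((\mu^m)^{-1/q}+\|K^m-K^\dagger\|\big)^{1-(\kappa+1)/s}\Big).
\]

\section{Examples}\label{sec:ex}

\paragraph{The parameters can diverge.} Take $\omega=1$ and the Allen--Cahn law $u_{xx}+u-u^3$. It is the limit of
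\[
u_{xx}+u-6(hu-\sin hu)/h^3\qquad\text{as }h\to0,
\]
and it is not affine, so $c_*=1$. No network with one unit computes it exactly. Thus the true law can lie outside the architecture that is selected, and be reached only as a limit.

\paragraph{One surplus neuron destroys recovery.} Suppose that $\sup u^\dagger<R$. The laws $f^\dagger+e^{m(u-R)}$ fit the data in the limit and diverge on the half-space $u>R$. Minimality is therefore needed in Theorem \ref{th:stab}.

\paragraph{The residual must be taken in function space.} By Kronecker's theorem, one neuron $c\sin(wz_1)$ approximates arbitrary values at any finite set of points with rationally independent first coordinates; see \cite{Y23}. A residual evaluated at such collocation points cannot distinguish between laws.

\paragraph{The states must converge with one derivative.} Let $Z(X)=X$ on $(0,1)$, and let $g$ be continuous with $|g|<1$. On $[2\pi k/m,2\pi(k+1)/m)$ put $Z_m=(2\pi k+\arcsin g(2\pi k/m))/m$, and smooth the jumps on a set of vanishing measure. Then $Z_m\to Z$ uniformly and $Z_m$ is bounded in $W^{1,1}$, but $\sin(mZ_m)\to g$ in measure. Strong convergence in Theorem \ref{th:prune} cannot be replaced by these two properties.

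\paragraph{The base functions matter.} If square roots are admitted as neurons, then $f(z)=z\sqrt{1+z^2}$ needs one neuron. The one-neuron formulas $\sqrt{z^2+z^4+1/m}$ converge to $f$ for $z>0$ and to $-f$ for $z<0$.

\section{Conclusions}

For laws built from arithmetic, exponential and trigonometric functions, the number of nonlinear operations is a sufficient regularizer for the law. One identifying solution yields convergence on the whole input space and a linear stability estimate, with no prescribed architecture and no bound on the parameters.

The proofs give neither an effective stability constant nor an algorithm for \eqref{eq:P}. They also use that affine combinations are free of cost. We do not know whether Theorem \ref{th:main} holds when every symbol of an expression tree is counted.

\appendix

\section{Tame sequences}\label{app:tame}

In Appendices \ref{app:tame} and \ref{app:prune} we fix a nonprincipal ultrafilter on $\mathbb N$. Limits in $m$ are taken along it, statements are meant for a set of indices belonging to it, and the index $m$ is usually suppressed. Countably many such limits are ordinary limits along a common subsequence. Objects that do not depend on $m$ are called \emph{fixed}. A \emph{constant} is a real sequence. Every constant has a limit in $[-\infty,\infty]$, and a bounded constant is a fixed number plus a constant tending to zero.

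We use Hironaka's division theorem \cite{Grauert,BM} in the following form. Let $I$ be an ideal in the ring $\R\{\eps\}$ of convergent power series in finitely many variables. There are generators $a_1,\dots,a_s$ of $I$ and linear maps $T_j$ on formal power series such that
\[
h=\sum_ja_j\,T_jh\qquad\text{for all }h\in I,
\]
and each $T_j$ preserves convergence and lowers the order of a series by at most a fixed amount. After a change of generators, such maps exist for every finite generating set. Each coefficient of $T_jh$ is a linear function of finitely many coefficients of $h$.

Let $E$ be a real vector space with a nonempty family of norms, and let $E'$ be the set of linear functionals that are continuous for one of them. Let $E\{\eps\}$ consist of the series $\sum p_\beta\eps^\beta$ with $p_\beta\in E$ that satisfy, for each norm, a bound $\|p_\beta\|\le C^{|\beta|+1}$. We assign to each variable $\eps_i$ a degree in $\mathbb Q^a$.

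\begin{lemma}\label{lem:div}
Every $P\in E\{\eps\}$ is a finite sum $\sum_ja_jP_j$ with homogeneous $a_j\in\R\{\eps\}$ and $P_j\in E\{\eps\}$, such that the following holds for each degree $\alpha$. The vectors $P_j(0)$ with $\deg a_j=\alpha$ are linearly independent, and they are annihilated by every $\ell\in E'$ that annihilates all $p_\beta$ with $\deg\eps^\beta=\alpha$.
\end{lemma}
\begin{proof}
Let $I$ be generated by the homogeneous components $\ell(P)_\alpha$ with $\ell\in E'$. Choose a minimal homogeneous generating set $a_1,\dots,a_s$, and define $P_j=T_jP$ coefficientwise. Then $P=\sum a_jP_j$, since this holds after applying any $\ell\in E'$.

Fix one of the norms. Every $\ell(P_j)$ converges, so the dual space is the union, over $C\in\mathbb N$, of the closed sets of those $\ell$ for which the coefficients of $\ell(P_j)$ are bounded by $C^{|\beta|+1}$. One of these sets has an interior point by Baire's theorem. Hence $P_j\in E\{\eps\}$.

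By Nakayama's lemma, the $a_j$ form a basis of $I/(\eps)I$. Taking homogeneous components gives
\[
\ell(P)_\alpha\equiv\sum_{\deg a_j=\alpha}\ell(P_j(0))\,a_j\mod(\eps)I .
\]
The left-hand sides span $I/(\eps)I$, which proves the linear independence. If $\ell(P)_\alpha=0$, all coefficients on the right vanish, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tame}]
We go through the units in order. We maintain a large set $G$, initially $\C^n$, and the field $\mathcal F$ generated over $\R$ by $z$ and the limit neurons found so far. Let $E$ consist of the elements of $\mathcal F$ that are holomorphic on $G$, with the supremum norms on closed balls in $G$. We show that every value computed by the network has the form $cP(\eps)$ on compact subsets of $G$. Here $c$ is a constant, $\eps$ is a tuple of constants tending to zero, and $P\in E\{\eps\}$.

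Products keep this form. So do sums, after factoring out the larger constant and enlarging $\eps$. If such a value is not zero, we may assume $P(0)\neq0$. Indeed, apply Lemma \ref{lem:div} with all degrees zero and factor out the largest of the constants $a_j(\eps)$. The new constant term is a nontrivial linear combination of the independent vectors $P_j(0)$.

A denominator is not zero. After removing the zeros of its $P(0)$ from $G$, we have $1/P\in E\{\eps\}$.

Let $a$ be the argument of the $k$-th neuron, and choose $z_0\in G$ in the box where the sequence is tame. The function $a-a(z_0)$ is zero or equals $cP(\eps)$ with $P(0)\ne0$. It is bounded on the box, so $c$ is bounded. Hence $a-a(z_0)=\tilde P(\eps)$ for an enlarged tuple $\eps$. Set $b_k=\tilde P(0)$ and adjoin the limit neuron to $\mathcal F$. The addition formulas and Taylor expansion in $\eps$ show that the outputs of the neuron have the required form.

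This proves (i). For (ii), write the output as $cP(\eps)$ with $r=P(0)\ne0$, allowing $c=0$, and remove the zeros of $r$ from $G$. If the outputs converge in measure on a box, then $c$ has a finite limit, and the last assertion follows.
\end{proof}

\section{Proof of the pruning theorem}\label{app:prune}

We expand the network in finitely many large exponentials and fast angles, treating the angles as independent variables. We then show that the angles are equidistributed along the data, so that the limit cannot depend on them. Finally, we make constant every neuron that introduced a new exponential or angle.

\subsection{Frames}

We use variables $y=(y^0,\dots,y^L)$ arranged in \emph{levels}. Level $0$ is $y^0=z$, and the remaining variables $\theta=(\theta^1,\dots,\theta^L)$, with $\theta^\ell=y^\ell\in\R^{n_\ell}$, are \emph{angles}. They range over a box $B=B_0\times\dots\times B_L$ whose angular sides are shorter than $2\pi$. We also keep a set $A\subset Q$ of positive measure with $Z(A)\subset\operatorname{int}B_0$.

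To \emph{shrink} is to replace $B$ and $A$ by a smaller box and set with these properties. The lemmas below hold after finitely many shrinkings, and limits of functions are uniform on $B$. A property holds \emph{on the data} if it holds at $y=(Z(X),\theta)$ for almost every $(X,\theta)\in A\times B_1\times\dots\times B_L$.

A \emph{coefficient} is a fixed function $f_N(z,\cos\theta,\sin\theta)$ that is defined on all of $B$. By \eqref{eq:nonzero} and Fubini's theorem,
\begin{equation}\label{eq:data}
\text{a coefficient that is not identically zero is nonzero on the data.}
\end{equation}
After shrinking, it has no zeros in $B$. A row vector $\xi$ of $n$ coefficients is \emph{regular} if $\xi\,DZ\ne0$ on the data.

We further use \emph{exponents} $\gamma_1,\dots,\gamma_a$. These are functions on $B$ that depend on $m$. Each is assigned a level, and they are listed by nondecreasing level. A \emph{monomial} is an expression $ce^{\alpha\cdot\gamma}$ with a constant $c$ and a degree $\alpha\in\mathbb Q^a$. A \emph{series} is a function
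\[
F=\m\,P(\eps)=\m\sum_\beta p_\beta(y)\,\eps^\beta,
\]
where $\m$ is a monomial and $\eps$ is a finite tuple of monomials tending to zero. The $p_\beta$ are coefficients that extend holomorphically to a common neighborhood of $B$ and satisfy $|p_\beta|\le C^{|\beta|+1}$ there. A series has \emph{level $\le\ell$} if it uses only variables and exponents of level at most $\ell$. Level $\le-1$ means that it is a constant. The series is \emph{prepared} if $\m\ne0$ and $P(0)$ has no zeros in $B$.

Finally, each angle $\theta^\ell_j$ has a \emph{phase} $\varphi_j^\ell$, which is a series of level $\le\ell-1$. We define recursively
\[
\D F=\nabla_zF+\sum_{\ell,j}\frac{\partial F}{\partial\theta^\ell_j}\,\D\varphi_j^\ell .
\]
These objects form a \emph{frame} if the following conditions hold.
\begin{enumerate}[label=(F\arabic*)]
\item An exponent $\gamma_i$ of level $\ell$ is a series of level $\le\ell$ that uses only $\gamma_1,\dots,\gamma_{i-1}$.
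\item If $\alpha\ne0$ and $\ell$ is the highest level occurring in $\alpha$, then $\nabla_{y^\ell}(\alpha\cdot\gamma)$ is unbounded after every shrinking.
\item Put $\s_0=1$. For $\ell\ge1$ there are positive monomials $\s_\ell$ and vectors of coefficients $\xi_j^\ell$, all of level $\le\ell-1$, such that
\[
\s_{\ell-1}/\s_\ell\to0,\qquad\D\varphi_j^\ell/\s_\ell\to\xi_j^\ell,
\]
and $\sum_jk_j\xi_j^\ell$ is regular for every $k\in\mathbb Z^{n_\ell}\setminus\{0\}$.
\end{enumerate}
The conditions persist under shrinking. We call $\s_\ell$ the \emph{speed} of level $\ell$.

Let $S$ be the set of $z$ for which some $(z,\theta)\in\operatorname{int}B$ satisfies $\theta^\ell\equiv\varphi^\ell(z,\theta)$ modulo $2\pi$ for all $\ell\ge1$. These congruences determine $\theta=\theta(z)$ level by level. The set $S$ depends on $m$ and is open, and the gradient of $z\mapsto F(z,\theta(z))$ is $\D F$.

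\subsection{Operations on series}

\begin{lemma}\label{lem:calc}
The following statements hold in a frame.
\begin{enumerate}[label=(\alph*)]
\item The modulus of a nonzero monomial of nonzero degree tends to $0$ or to $\infty$.
\item Sums, products and partial derivatives of series are series.
\item Every series is zero or can be written in prepared form.
\item A bounded series has the form $P(\eps)$ and converges to $P(0)$ in $C^1(B)$.
\end{enumerate}
These operations increase neither the level nor the largest index of an exponent used.
\end{lemma}
\begin{proof}
We prove all four statements for series using $\gamma_1,\dots,\gamma_i$, by induction on $i$. For $i=0$, part (a) is empty.

(a) By (F1) and induction, $\log|c|+\alpha\cdot\gamma$ is a series using only $\gamma_1,\dots,\gamma_{i-1}$. Once prepared, it is bounded or tends uniformly to $+\infty$ or to $-\infty$. If it were bounded, its gradient would be bounded by (d), contrary to (F2).

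(b) By (a), one of any two nonzero monomials has a bounded ratio to the other. A bounded monomial is a fixed number plus a monomial tending to zero. This gives sums, and products are immediate. Derivatives follow from the chain rule and Cauchy's estimates, since the derivatives of $\gamma_1,\dots,\gamma_i$ are series by induction.

(c) Apply Lemma \ref{lem:div} to $P$, giving each $\eps_j$ its degree as a monomial. Here $E$ is the space of coefficients of the given level that are bounded and holomorphic on the given neighborhood. By homogeneity, each $\n_j=a_j(\eps)$ is a monomial of degree $\deg a_j$. If $\m$ or all $\n_j$ vanish, then $F=0$.

Otherwise, number the terms so that all ratios $\n_j/\n_1$ are bounded. Write $\n_j/\n_1=t_j+\eps_j'$ with $t_j$ fixed and $\eps_j'\to0$. Then $t_1=1$, and $t_j=0$ unless $\deg a_j=\deg a_1$. In the representation
\begin{equation}\label{eq:prep}
F=\m\n_1\sum_j(t_j+\eps_j')P_j(\eps),
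\end{equation}
the constant term $\sum t_jP_j(0)$ is nonzero by Lemma \ref{lem:div}. After shrinking, it has no zeros.

(d) In prepared form, a bounded series has a bounded monomial, which can be absorbed into $P(\eps)$. Thus $F\to P(0)$. Each partial derivative of $F-P(0)$ is a series. If its prepared form did not tend to zero, it would have constant sign and be bounded away from zero on a box. This contradicts $F-P(0)\to0$.
\end{proof}

Taylor expansion now shows that $1/F$ is a series if $F$ is prepared, and that $e^F$, $\cos F$ and $\sin F$ are series if $F$ is bounded. By (d) and (F3),
\begin{equation}\label{eq:bdd}
\D F=O(\s_\ell)\qquad\text{for every bounded series }F\text{ of level}\le\ell.
\end{equation}

\begin{remark}[Substitution]\label{rem:sub}
For $y\in B$ and $v\in\R^a$ within distance one of $\gamma(B)$, let $F[y,v]$ be obtained by replacing $\gamma$ with $v$ in $\m$ and $\eps$. The monomials $\eps$ still tend to zero uniformly. The formulas for sums, products, reciprocals and functions of bounded series are identities in $(y,v)$, and so is \eqref{eq:prep}. By the proof of (c), $F=0$ implies $F[y,v]=0$. Hence every identity between series that is formed with these operations survives the substitution.
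\end{remark}

A prepared series $\m P(\eps)$ of level $\le\ell$ is \emph{$\ell$-principal} if $\m$ contains an exponent of level $\ell$ or $P(0)$ depends on $y^\ell$.

\begin{lemma}\label{lem:split}
A series $F$ of level $\le\ell$ splits as $F=F'+F''$, where $F'$ has level $\le\ell-1$ and $F''$ is zero or $\ell$-principal. No further exponents are used. If $\nabla_{y^\ell}F$ is bounded, then $F''$ is bounded.
\end{lemma}
\begin{proof}
Write $F=\m\sum p_\beta\eps^\beta$. Let $M$ be the set of $\beta$ for which the degree of $\m\eps^\beta$ has no component of level $\ell$. Fix $y_*\in B_\ell$ and put
\[
F'=\m\sum_{\beta\in M}p_\beta|_{y^\ell=y_*}\,\eps^\beta .
\]
The set $M$ consists of the nonnegative integer solutions of a linear system. By Dickson's lemma, there are finitely many solutions $\beta_i$, and finitely many nonzero nonnegative integer solutions $g_j$ of the homogeneous system, such that each $\beta\in M$ equals $\beta_i+\sum\nu_jg_j$ with $\nu_j\in\mathbb N_0$. Choose one such representation for each $\beta$. Since $|\beta|\le C(1+|\nu|)$, this writes $F'$ as a finite sum of series $\m\eps^{\beta_i}P_i((\eps^{g_j})_j)$ of level $\le\ell-1$.

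In $F''=F-F'$, the coefficients with $\beta\in M$ vanish on $\{y^\ell=y_*\}$. Suppose that $F''\ne0$ and that its monomial in \eqref{eq:prep} contains no exponent of level $\ell$. By the last assertion of Lemma \ref{lem:div}, applied to point evaluations, the constant term vanishes on $\{y^\ell=y_*\}$ in the original box. Being nonzero and analytic, it depends on $y^\ell$ on every smaller box. So $F''$ is $\ell$-principal.

For the last claim, write $F''=ce^{\alpha\cdot\gamma}V$, where $V\to r$ in $C^1$ and $r$ has no zeros. Then
\[
\nabla_{y^\ell}F/F''=\nabla_{y^\ell}(\alpha\cdot\gamma)+\nabla_{y^\ell}V/V .
\]
If $\alpha$ has a component of level $\ell$, some entry of the first term tends to infinity in modulus, by (F2) and preparation. Otherwise the first term vanishes, and the second converges to $\nabla_{y^\ell}r/r$, which has no zeros after shrinking. In both cases $F''=O(|\nabla_{y^\ell}F|)$.
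\end{proof}

\subsection{Derivatives along the data}

The next two lemmas show that the leading term of $\D F$ is always visible on the data. The first of them is where the choice of base functions is essential.

\begin{lemma}\label{lem:torus}
Let $\rho(\theta)=f_N(\cos\theta,\sin\theta)$ be defined and nonconstant on a box in $\R^k$, and let $w\in\R^k$ have rationally independent entries. Then $1$, $\rho$ and $w\cdot\nabla\rho$ are linearly independent.
\end{lemma}
\begin{proof}
Otherwise $w\cdot\nabla\rho=a+b\rho$ with real $a,b$. By Remark \ref{rem:cont}, this identity holds on the whole complex domain of $\rho$, and $\rho$ is defined almost everywhere on the torus. Let $T_s$ be the flow of $x'=a+bx$. Applying the same remark to the complex line $s\mapsto\theta+sw$ gives
\[
\rho(\theta+sw)=T_s(\rho(\theta))
\]
whenever both sides are defined. Translations preserve Haar measure, so the distribution of $\rho$ is invariant under $T_s$. If $(a,b)\neq0$, an invariant probability measure must be a point mass, and $\rho$ is constant. If $a=b=0$, then $\rho$ is constant because the linear flow with direction $w$ is ergodic.
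\end{proof}

\begin{lemma}\label{lem:deriv}
Let $F=F'+F''$, where $F'$ has level $\le\ell-1$ and $F''$ is $\ell$-principal. There are a positive monomial $\s$ and a regular vector $\xi$, both of level $\le\ell$, such that
\[
\D F/\s\to\xi\qquad\text{and}\qquad\s_\ell F''=O(\s).
\]
An exponent of level $\ell$ occurs in $\s$ only if it, or a later exponent, occurs in $F''$.
\end{lemma}
\begin{proof}
We use induction on $\ell$ and, for fixed $\ell$, on the largest index of an exponent in $F''$. Write $F''=\m V$ with $\m=ce^H$, $H=\alpha\cdot\gamma$ and $V\to r$. Then
\begin{equation}\label{eq:three}
\D F=\D F'+\m V\,\D H+\m\,\D V .
\end{equation}
By Lemma \ref{lem:split} and induction, either $F'$ is a constant or $\D F'/\s'\to\xi'$, with $\xi'$ regular and with $\s',\xi'$ of level $\le\ell-1$.

\emph{Case 1: $\m$ contains an exponent of level $\ell$.} Let $i$ be the largest index with $\alpha_i\ne0$. By (F1), $H$ is a series using only $\gamma_1,\dots,\gamma_{i-1}$. Split it as $H=H'+H''$. By (F2) and Lemma \ref{lem:calc}(d), $H''$ is $\ell$-principal and $|H''|\to\infty$. Induction gives $\D H/\s_H\to\xi_H$, where $\xi_H$ is regular, $\s_H/\s_\ell\to\infty$, and $\s_H$ does not contain $\gamma_i$ or any later exponent. With \eqref{eq:bdd} we obtain
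\[
\D F''/(\m\s_H)\to r\xi_H .
\]
This limit is regular. The monomial $\m\s_H$ contains $\gamma_i$ and $\s'$ does not, so their ratio tends to $0$ or $\infty$ in modulus. Hence one of $\D F'$ and $\D F''$ dominates the other, and the claim follows.

\emph{Case 2: $\m$ has level $\le\ell-1$ and $r$ depends on $y^\ell$.} If $\ell=0$, then $\m$ and $F'$ are constants and $\D F/\m\to\nabla r$. This vector is regular because $Z$ is identifying.

Let $\ell\ge1$. By induction, $H$ is a constant or $\D H/\s_H\to\xi_H$, with $\xi_H$ regular and with $\s_H,\xi_H$ of level $\le\ell-1$. Let $\s$ be the largest of $\s'$, $|\m|\s_H$ and $|\m|\s_\ell$, omitting those whose terms in \eqref{eq:three} vanish. Then
\[
\D F/\s\to\xi=c_1\xi'+c_2\,r\,\xi_H+c_3\sum_j\frac{\partial r}{\partial\theta_j^\ell}\,\xi_j^\ell
\]
with fixed $(c_1,c_2,c_3)\ne0$. It remains to show that $\xi$ is regular.

Fix $X\in A$ and the angles of level below $\ell$, outside a null set. By \eqref{eq:data}, $r$ restricts to a nonconstant function $\rho(\theta^\ell)$. The vectors $\xi'DZ$ and $\xi_HDZ$, when present, are nonzero. By (F3), the vectors $\xi_j^\ell DZ$ are rationally independent. Choose $e\in\R^D$ outside countably many hyperplanes, so that these properties persist after multiplication by $e$. Then
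\[
\xi\,DZ\,e=a+b\rho+c_3\,w\cdot\nabla\rho,
\]
where $(a,b,c_3)\neq0$ and $w$ has rationally independent entries. By Lemma \ref{lem:torus}, this analytic function of $\theta^\ell$ is nonzero almost everywhere.
\end{proof}

\subsection{Extension of a frame}

\begin{lemma}\label{lem:ext}
Let $\Psi$ be a series.
\begin{enumerate}[label=(\alph*)]
\item After adding at most one exponent to the frame, $\Psi=\alpha\cdot\gamma+c+b$.
\item After adding at most one angle to the frame, $\Psi=k\cdot\varphi+c+b$.
\end{enumerate}
Here $\alpha$ and $k$ are fixed rational vectors, $c$ is a constant, and $b$ is a bounded series of the original frame. A new exponent or phase, if there is one, has coefficient $1$.
\end{lemma}
\begin{proof}
(a) Start with the remainder $R=\Psi$ and $\ell=L$. Suppose that $\nabla_{y^\ell}(R-\alpha\cdot\gamma)$ is bounded after some shrinking, for some $\alpha$ supported on level $\ell$, possibly zero. By Lemma \ref{lem:split}, $R-\alpha\cdot\gamma$ is a bounded series plus a series of level $\le\ell-1$. Continue with the latter as the remainder, at level $\ell-1$.

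If there is no such $\alpha$, add $R$ as the last exponent of level $\ell$ and stop. Conditions (F1) and (F2) hold by construction. If this never happens, the final remainder is a constant.

(b) Start with $R=\Psi$. Using Lemma \ref{lem:split}, remove bounded principal parts from $R$, from the top level downwards. If a constant remains, we are done. Otherwise $R$ has level $\le\ell$ and its $\ell$-principal part tends to infinity in modulus. Lemma \ref{lem:deriv} gives $\D R/\s\to\xi$, with $\xi$ regular and $\s/\s_\ell\to\infty$.

Suppose that each ratio $\s/\s_j$ tends to $0$ or $\infty$. Insert a new level with one angle, phase $R$ and speed $\s$, at the position determined by this speed. It lies above $\ell$, so the result is a frame.

Otherwise we may normalize $\s=\s_j$ for some $j>\ell$. If every nontrivial integer combination of $\xi,\xi^j_1,\dots,\xi^j_{n_j}$ is regular, add an angle with phase $R$ to level $j$.

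In the remaining case, there is a rational vector $k$ such that $\zeta=\xi-k\cdot\xi^j$ satisfies $\zeta\,DZ=0$ on a set of pairs $(X,\theta)$ of positive measure. By analyticity in $\theta$, we can shrink $A$ so that $\zeta\,DZ=0$ on the data. Replace $R$ by $R-k\cdot\varphi^j$, which has level $\le j-1$, and repeat the procedure. By \eqref{eq:bdd}, the relation $\D R/\s_j\to\zeta$ survives the removal of bounded principal parts. The next leading vector is regular, whereas $\zeta\,DZ=0$, so the next speed is $o(\s_j)$. Thus $j$ decreases at every repetition, and the procedure ends.
\end{proof}

We can arrange that $k$ in (b) is an integer vector. Divide all phases and the angular sides of $B$ by a common denominator $J$, and substitute $J\theta$ for $\theta$ in all series. This gives a frame whose set $S$ is contained in the old one, and the substituted series take the same values on it.

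\subsection{Equidistribution}

Let $S^\ell$ be defined like $S$, using only levels up to $\ell$. Let $\pi_m^\ell$ be the image of Lebesgue measure on $\{X\in Q:Z_m(X)\in S^\ell\}$ under
\[
X\mapsto\big(X,\,Z_m(X),\,\theta^1(Z_m(X)),\dots,\theta^\ell(Z_m(X))\big).
\]
Let $\pi^\ell$ be its weak-$*$ limit on $Q\times\operatorname{int}(B_0\times\dots\times B_\ell)$. The $X$-marginals are bounded by Lebesgue measure. Hence the convergence extends to test functions $\chi(X)\psi(y)$ with $\chi\in L^1(Q)$ and $\psi$ continuous with compact support.

\begin{lemma}\label{lem:equi}
Over $A$, the measure $\pi^\ell$ is a positive multiple of the image of Lebesgue measure under $(X,\theta^1,\dots,\theta^\ell)\mapsto(X,Z(X),\theta^1,\dots,\theta^\ell)$.
\end{lemma}
\begin{proof}
The ratio $h_\ell=\s_{\ell-1}/\s_\ell$ has level $\le\ell-1$ and, after shrinking, tends to zero in $C^1$. So $\D h_\ell=o(\s_{\ell-1})$. Since $1/\s_\ell=h_\ell/\s_{\ell-1}$, induction gives $\D(1/\s_\ell)\to0$ for all $\ell$.

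For $\ell=0$, the lemma follows from $Z_m\to Z$ in measure. Assume it for $\ell-1$, and fix $k\in\mathbb Z^{n_\ell}\setminus\{0\}$. Let $\nu$ be the weak-$*$ limit of $e^{ik\cdot\varphi^\ell}\pi_m^{\ell-1}$, so that $|\nu|\le\pi^{\ell-1}$.

Let $\psi$ be smooth with compact support in $\operatorname{int}(B_0\times\dots\times B_{\ell-1})$. Define $\Phi_m(z)$ as the value of $\psi\,\s_\ell^{-1}e^{ik\cdot\varphi^\ell}$ at $(z,\theta(z))$ for $z\in S^{\ell-1}$, and as zero elsewhere. Its support is a compact subset of $S^{\ell-1}$, so $\Phi_m$ is smooth on $\R^n$. Since $\D\psi=O(\s_{\ell-1})$, we have uniformly
\[
\Phi_m\to0,\qquad\nabla\Phi_m=i\,\psi\,e^{ik\cdot\varphi^\ell}\,k\cdot\xi^\ell+o(1).
\]
For $\chi\in C_c^\infty(Q)$, integration by parts gives
\[
\int_Q\chi\,\nabla\Phi_m(Z_m)\,DZ_m\dx X=-\int_Q\Phi_m(Z_m)\,\nabla\chi\dx X\to0 .
\]
The gradients $\nabla\Phi_m$ are bounded and $DZ_m\to DZ$ in $L^1$, so we may replace $DZ_m$ by $DZ$. It follows that $\int\chi\psi\,(k\cdot\xi^\ell)DZ\dx\nu=0$ for all $\chi$ and $\psi$.

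By (F3) and the induction hypothesis, $(k\cdot\xi^\ell)DZ\ne0$ holds $\pi^{\ell-1}$-almost everywhere over $A$. Hence $\nu=0$ over $A$. To conclude, extend a test function periodically in $\theta^\ell$ and approximate it uniformly by its Fej\'er means in $\theta^\ell$. Only the zero mode contributes in the limit.
\end{proof}

\subsection{Construction of the pruned networks}

\begin{proof}[Proof of Theorem \ref{th:prune}]
Since the cost is bounded, we may assume that the list of unit types is fixed.

\textbf{Expansion.} Start from a frame without exponents and angles, and go through the units in order. We represent every computed value on $S$ by a series evaluated at $(z,\theta(z))$. Shrinking or extending the frame only makes $S$ smaller, so earlier representations remain valid.

Affine combinations and products are covered by Lemma \ref{lem:calc}. By Lemma \ref{lem:equi}, the open set $S$ is nonempty. The series of a denominator is therefore not zero, and we prepare and invert it. For the $j$-th neuron, with argument $\Psi_j$, apply Lemma \ref{lem:ext}(a) or (b) according to its type. This gives
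\begin{equation}\label{eq:arg}
\Psi_j=\alpha_j\cdot\gamma+c_j+b_j\qquad\text{or}\qquad\Psi_j=k_j\cdot\varphi+c_j+b_j,
\end{equation}
with $k_j$ an integer vector. On $S$, the output of the neuron is $e^{c_j}e^{\alpha_j\cdot\gamma}e^{b_j}$, or the cosine and sine of $k_j\cdot\theta+c_j+b_j$. These are series. We call the neuron \emph{new} if an exponent or angle was added for it.

\textbf{Identification of the limit.} Let $F$ be the series of the output. By Lemma \ref{lem:equi}, the sets $\{X\in A:Z_m(X)\in S\}$ have measure bounded away from zero. Since $f_{N_m}(Z_m)\to g$ in measure, $|F|$ cannot tend to infinity. So $F$ is bounded and converges to a coefficient $r$. For every nonnegative continuous $\psi$ with compact support in $\operatorname{int}B$,
\[
\int\mathbf 1_A(X)\,\psi(y)\min\{1,|g(X)-r(y)|\}\dx\pi_m^L\to0 .
\]
Approximating $g$ in measure by simple functions, we may pass to $\pi^L$. Lemma \ref{lem:equi} yields $g(X)=r(Z(X),\theta)$ on the data. Thus $\nabla_\theta r$ vanishes on the data, and by \eqref{eq:data} it vanishes identically. So $r=f(z)$ is a symbolic function, and $g=f(Z)$ almost everywhere on $A$.

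If no neuron is new, there are no exponents or angles and $S=\operatorname{int}B_0$. Then \eqref{eq:arg} shows that $(N_m)$ is tame, and Proposition \ref{prop:tame} gives (a).

\textbf{Removal of the new neurons.} Suppose that some neuron is new. We use the substitution of Remark \ref{rem:sub} and put
\[
R_j[y,v]=\alpha_j\cdot v+c_j+b_j[y,v]\qquad\text{or}\qquad R_j[y,v]=k_j\cdot\theta+c_j+b_j[y,v].
\]
After substitution, all affine and arithmetic relations of the network still hold, and the $j$-th neuron returns $e^{R_j}$ or $(\cos R_j,\sin R_j)$. The exponents and phases are themselves series, so \eqref{eq:arg} gives
\[
\Psi_j-R_j=\alpha_j\cdot(\gamma[y,v]-v)\qquad\text{or}\qquad\Psi_j-R_j=k_j\cdot(\varphi[y,v]-\theta).
\]
Order the exponents and angles by the time at which they were added. Then the vectors $\alpha_i$ of the new exponential neurons form a triangular system with nonzero diagonal, and so do the vectors $k_i$ of the new trigonometric neurons. Hence every neuron $j$ that is not new satisfies
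\begin{equation}\label{eq:rel}
\Psi_j-R_j=\sum_{i<j,\ i\text{ new}}\rho_{ji}\,(\Psi_i-R_i)
\end{equation}
with fixed rational numbers $\rho_{ji}$.

Fix $y_0=(z_0,\theta_0)\in\operatorname{int}B$ and let $v_0=\gamma(y_0)$. For $z$ near $z_0$, define $\theta^\flat(z)$ and $v^\flat(z)$ by
\begin{equation}\label{eq:freeze}
R_i[(z,\theta^\flat(z)),v^\flat(z)]=R_i[y_0,v_0]\qquad\text{for all new neurons }i.
\end{equation}
The series $b_i$ involves only exponents and angles added before neuron $i$. So each equation expresses one further component of $(\theta^\flat,v^\flat)$ explicitly in terms of the earlier ones. Moreover, $b_i[y,v]$ converges uniformly to a continuous function of $y$ alone. By induction, each component of $(\theta^\flat-\theta_0,v^\flat-v_0)$ converges uniformly near $z_0$ to a continuous function that vanishes at $z_0$. Thus there is a fixed box $B'$ around $z_0$ on which $(z,\theta^\flat(z))\in B$ and $|v^\flat(z)-v_0|\le1$.

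Now define $N_m^\flat$ as follows. Delete each new neuron, and replace its outputs by the constants determined by \eqref{eq:freeze}. Give each remaining neuron $j$ the argument
\[
\Psi_j-\sum_{i<j,\ i\text{ new}}\rho_{ji}\big(\Psi_i-R_i[y_0,v_0]\big),
\]
where each $\Psi_i$ now stands for the affine combination that feeds neuron $i$. This argument is again an affine combination of the input and of earlier outputs, so $N_m^\flat$ is a network with fewer neurons and the same arithmetic units.

By \eqref{eq:rel} and induction over the units, the values computed by $N_m^\flat$ at $z\in B'$ are the original series evaluated at $[(z,\theta^\flat(z)),v^\flat(z)]$. The denominators do not vanish there, because their series are prepared. The arguments of the neurons are the functions $R_j$, whose oscillation on $B'$ is bounded. So $(N_m^\flat)$ is tame. Its output $F[(z,\theta^\flat),v^\flat]$ converges to $f$ uniformly on $B'$. Proposition \ref{prop:tame} gives (b), and in both cases it gives the bound on $\tau(f)$.
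\end{proof}

\section{Proofs of identification results}\label{app:id}

\begin{proof}[Proof of Theorem \ref{th:stab}]
Suppose that the assertion fails for some $U$ and $\eta$. Then there are $u_m\in\mathcal X$ and $N_m\in\mathcal N$ with $\delta_m\le1/m$ such that
\begin{equation}\label{eq:fail}
|\{z\in U:|f_{N_m}(z)-f^\dagger(z)|>m\delta_m\}|>\eta .
\end{equation}
Put $Z_m=Z_{u_m}$ and $Z=Z_{u^\dagger}$. Then $Z_m\to Z$ in $W^{1,1}$ and $f_{N_m}(Z_m)\to\partial_tu^\dagger=f^\dagger(Z)$ in measure. By \eqref{eq:nonzero}, the function $f$ of Theorem \ref{th:prune} equals $f^\dagger$. In alternative (b), the networks $N_m$ would have cost greater than $c_*(f^\dagger)$ and, by Proposition \ref{prop:tame}, more than $\tau(f^\dagger)$ neurons. This contradicts minimality. So $(N_m)$ is tame along a subsequence.

Append a fixed network for $f^\dagger$ to $N_m$. This gives a tame sequence computing $f_{N_m}-f^\dagger$. By Proposition \ref{prop:tame}, along a further subsequence,
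\[
f_{N_m}-f^\dagger=c_m(r+o(1))
\]
locally uniformly on a large set $G$ on which $r$ has no zeros and $f^\dagger$ is holomorphic. Choose a real box $B\subset G$ such that $Z^{-1}(\operatorname{int}B)$ has positive measure. The sets where both $Z$ and $Z_m$ lie in $B$ have measure bounded away from zero for large $m$. On these sets,
\[
|c_m|\le C\big(|f_{N_m}(Z_m)-\partial_tu_m|+|\partial_tu_m-\partial_tu^\dagger|+|Z_m-Z|\big),
\]
because $f^\dagger$ is Lipschitz on $B$. Truncating and integrating gives $\min\{1,|c_m|\}\le C\delta_m$, so $|c_m|\le C\delta_m$ for large $m$.

Choose a compact subset of $U\cap G$ whose complement in $U$ has measure less than $\eta$. On it, $|f_{N_m}-f^\dagger|\le C\delta_m$ for large $m$. This contradicts \eqref{eq:fail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
First consider any subsequence along which the optimal values are bounded. Along it, $\|u^m\|_{\mathcal V}$ and $\cost(N^m)$ are bounded, while $\res(u^m,N^m)\to0$ and $K^mu^m-y^m\to0$. The measurement assumptions give $y^m\to K^\dagger u^\dagger$, and hence $K^\dagger\tilde u=K^\dagger u^\dagger$ for every weak cluster point $\tilde u$. By injectivity, $u^m\rightharpoonup u^\dagger$ in $\mathcal V$, and so $u^m\to u^\dagger$ in $\mathcal X$.

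Theorem \ref{th:prune} now gives a symbolic $f$ with $\partial_tu^\dagger=f(Z_{u^\dagger})$ on a set of positive measure. If $u^\dagger$ is analytic, this identity extends to almost all of $Q$ by Remark \ref{rem:cont}. This proves the final assertion of the theorem.

Suppose from now on that $u^\dagger$ has the symbolic law $f^\dagger$, and write $c_*=c_*(f^\dagger)$. Take networks of cost at most $c_*$ that converge to $f^\dagger$ in measure on a box. Theorem \ref{th:prune}, applied to the identity map, provides networks of cost at most $c_*$ that converge to $f^\dagger$ on a large set. That set contains $Z_{u^\dagger}(X)$ for almost every $X$. By dominated convergence,
\[
\inf_{\cost(N)\le c_*}\res(u^\dagger,N)=0.
\]
The optimal values are therefore at most $\|u^\dagger\|_{\mathcal V}^p+c_*+o(1)$, and the first paragraph applies to the whole sequence. Weak lower semicontinuity of the norm gives $\limsup\cost(N^m)\le c_*$. The possible costs form a discrete set, so $\cost(N^m)\le c_*$ for large $m$.

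These networks form a minimal family. Theorem \ref{th:stab} gives the estimate and the local convergence in measure. By the definition of $c_*$, the cost then equals $c_*$ for large $m$. This proves (i).

As in the preceding proof, minimality excludes alternative (b) of Theorem \ref{th:prune} along every subsequence. Proposition \ref{prop:tame} then gives (ii).

Under the hypothesis of (iii), we have $c_*<\omega(\tau(f^\dagger)+1)$. So $N^m$ eventually has at most $\tau(f^\dagger)$ neurons. By the last assertion of Theorem \ref{th:prune}, no subsequence has fewer.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}]
(i) One implication is \eqref{eq:nonzero}. For the other, suppose that $\nabla(f\circ Z_u)=0$ on a set of positive measure. By analyticity and Remark \ref{rem:cont}, $f(Z_u)$ equals a number $c$ almost everywhere. The uniqueness hypothesis gives $f=c$.

(ii) Fix finitely many distinct monomials in the spatial derivatives. They are linearly independent on $u_0$, so their evaluation matrix at suitable points of $\Omega$ is invertible. The corresponding determinant for $u(t,\cdot)$ is analytic in $t\in(0,T)$ and nonzero for small $t$. Hence, for all but countably many $t$, the derivatives of $u(t,\cdot)$ are algebraically independent. By analyticity, they remain so on every ball.

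Suppose that $f(Z_u)=0$ almost everywhere for a symbolic $f\ne0$. Choose such a $t$ for which $h=f(t,\cdot)$ is nonzero and $h(\mathcal J_\kappa w)$ is defined and zero on a ball, where $w=u(t,\cdot)$. Not all partial derivatives of $h$ can vanish along $\mathcal J_\kappa w$. Replacing $h$ by a suitable partial derivative, we may assume that $h(\mathcal J_\kappa w)=0$ while some function $h_\beta=(\partial h/\partial z_\beta)(\mathcal J_\kappa w)$ is not identically zero.

Let $\mathbb F$ be the fraction field of the complex-valued analytic functions on the ball, and consider its K\"ahler differentials over $\C$. The Lie derivative
\[
\mathcal L(a\dx b)=\partial_1a\dx b+a\dx(\partial_1b)
\]
annihilates every form $e^{-a}\dx(e^a)-\mathrm da$. Take one such form for each neuron of $h$, where $a$ is its argument along $w$, multiplied by $i$ for a trigonometric neuron. Their $\mathbb F$-span $W$ is finite-dimensional and invariant under $\mathcal L$. Modulo $W$ the chain rule holds for $h$, so
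\[
\sigma=\sum_\beta h_\beta\dx(\partial^\beta w)\in W .
\]
The differentials $\mathrm d(\partial^\beta w)$ are linearly independent over $\mathbb F$, because the derivatives of $w$ are algebraically independent. Let $\beta$ be the largest index with $h_\beta\ne0$ in the graded lexicographic order. Then $\mathcal L^j\sigma$ has leading term $h_\beta\dx(\partial_1^j\partial^\beta w)$. So the forms $\mathcal L^j\sigma\in W$, $j\ge0$, are linearly independent, which is a contradiction. The claim now follows from (i).
\end{proof}

\end{document}
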